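# Liveness Filters for Temporal Logic: Enforcing LTL on Finite Systems without Long-Run Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtering actions with the Q function of a temporal logic specification keeps the specification satisfiable, but a nominal policy can still postpone its obligations forever. Deadlines prevent this at the cost of excluding correct behavior. For finite systems with adversarial disturbances, we show that this cost can be made to vanish in the long run. For every enforceable LTL specification we construct one filter, read from a single avoid value function, that guarantees the specification under every nominal policy. Every finite-state controller or filter that guarantees the specification runs through ours without being overridden, provided its memory is suitably reset a bounded number of times. Hence every prefix-independent LTL task that is enforceable together with the specification remains achievable. The same filter preserves the constrained optimal long-run average of every state-action reward, with regret that is logarithmic in time or grows at any slower unbounded rate chosen in advance. A variant preserves optimal expected average reward in finite Markov decision processes under almost-sure satisfaction. Finally, we consider correct finite-state policies that cannot be reset. A filter that eventually stops overriding each of them exists on every finite system exactly when the specification is a recurrence property.

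## I. Introduction and Related Work

A safety filter sits between a nominal policy and the system, and replaces actions that would make failure unavoidable [2], [3]. Its appeal is that safety and performance can be designed separately. The least-restrictive filter is computed without knowing the task, and the best filtered policy is as good as the best safe policy [4].

So, Sharpless, Herbert and Fan [1] extend this construction to temporal logic (TL). They define a Q function on histories and pass an action whenever its Q value is nonnegative. This keeps the specification satisfiable. As they point out, it does not ensure satisfaction, because progress can be deferred forever. Their satisfaction guarantee therefore needs an extra hypothesis, such as a deadline on every Until operator [1, Thm. 10]. This leaves open whether arbitrary specifications, including liveness, can be separated from performance as safety can.

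The difficulty is that beyond safety there is in general no correct filter that permits all correct behaviors [5]. Existing work avoids this obstacle by fixing something in advance. Bernet, Janin and Walukiewicz [5] use bounded counters to permit all winning strategies up to a fixed memory size. Bouyer et al. [6] optimize permissiveness for fixed penalties. For a fixed reward, mean-payoff parity theory gives optimal policies that serve their obligations more and more rarely [7], [8]. Closest in purpose are the shields of Anand et al. [9], which enforce all ω-regular specifications. Their loss of reward can be made small by tuning a parameter, when the winning region is strongly connected.

In this work we give one filter that works for all memory sizes and all rewards at once, without connectivity assumptions. We take the counters of [5] and refill them to a level that grows with time. The main step is to show that any correct controller can keep these counters nonnegative. When a counter runs low, the controller resets its memory to a configuration of least rank. Least ranks are the classical tool for removing memory from a winning strategy [10]. Here we use them only on the rare occasions when a counter requires it, so the controller keeps the rest of its behavior.

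**Our contributions, all for finite systems, are the following.**

1. For every enforceable LTL specification under adversarial disturbances, we construct a filter that guarantees it and is read from one avoid value function (Thm. 1).
2. Every correct controller passes this filter after rare resets, and a finite-state one after boundedly many (Thm. 2). No prefix-independent LTL task that is enforceable with the specification is lost (Cor. 1).
3. For every state-action reward, some nominal policy attains the constrained optimal average through the filter, with regret that can be made to grow arbitrarily slowly (Thm. 3). Thm. 5 gives the counterpart for Markov decision processes (MDPs).
4. The policies in items 2 and 3 keep track of the counters. For correct finite-state policies that do not, we determine exactly when a filter can eventually stop intervening (Thm. 4, Cor. 2).

## II. Preliminaries

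### A. Problem Setting and Notation

The system is $x_{t+1}=f(x_t,a_t,d_t)$, with state $x_t\in\mathcal X$ and action $a_t\in\mathcal A$. Except in Sec. VII, an adversary chooses the disturbance $d_t$ after seeing $a_t$. A *history* lists the states and executed actions so far, and a *policy* maps histories to actions. A policy *enforces* a property if every trajectory it can generate has that property. We fix an LTL formula $\psi$.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal A$ are finite, and no atomic proposition takes the robustness score zero.

The second condition makes nonnegative robustness coincide with Boolean satisfaction. We need only the signs of the value and Q functions on histories. Thus $\mathbf V^*_{[\psi]}(H)\ge0$ means that some policy enforces $\psi$ after history $H$, and $\mathbf Q_{[\psi]}(H,a)\ge0$ means that one does so starting with $a$. Our proofs use only that $\psi$ is ω-regular, so they also cover any other robustness threshold.

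Take a deterministic parity automaton for $\psi$ [12]. Let $z_t$ consist of $x_t$ and the automaton state after reading $x_{0:t}$. Let $\mathcal Z$ be the set of reachable pairs, let $n=|\mathcal Z|$, and let $\mathrm{Post}(z,a)$ be the set of possible successors. Each state has a priority $\Omega(z)\in\mathbb N$. A trajectory satisfies $\psi$ if and only if the largest priority that occurs infinitely often is even. Let $I$ be the set of odd priorities and $h=|I|$.

From now on we work in $\mathcal Z$, and *Markovian* means depending only on $z_t$. We use two classical facts about finite turn-based games.

- **(F1)** In a parity game, let $\mathcal W$ be the set of states from which the parity condition can be enforced. One Markovian policy enforces it from all of $\mathcal W$. From every other state the adversary can force a violation [10], [12].
- **(F2)** If a limit-superior average reward of at least $g$ can be enforced from every state, then there is a Markovian policy under which every cycle has mean reward at least $g$ [13].

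An action is *safe* at $z\in\mathcal W$ if $\mathrm{Post}(z,a)\subseteq\mathcal W$. This is the test $\mathbf Q_{[\psi]}\ge0$ of [1]. The initial state $z_0$ may be any state of $\mathcal W$, which models switching a filter on after any feasible history.

### B. Filters and Controllers

**Definition 1.** A *filter* chooses the executed action from the history and from the actions proposed so far by a nominal policy. It *overrides* when it executes something other than the current proposal. It is *sound* if $\psi$ holds for every $z_0\in\mathcal W$, every nominal policy and all disturbances.

We compare our filter with policies and with other filters, so we use one notion that covers both.

**Definition 2.** A *controller* is a possibly infinite set $M$ of configurations, all reachable from an initial one over $z_0$. Each $m\in M$ lies over a state $z(m)$ and allows a nonempty set of actions. For each allowed $a$ and each $z'\in\mathrm{Post}(z(m),a)$, it has at least one successor configuration over $z'$. The controller is *correct* if all its trajectories satisfy $\psi$.

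A policy is a controller whose configurations are its histories. A sound filter is a correct controller whose choices are resolved by the nominal policy.

## III. Constructing the Filter

Under disturbances, a deadline can make a feasible specification infeasible.

**Counterexample 1.** The adversary may keep the system at state $0$ or move it to state $1$, from which it moves to the absorbing state $2$. Let $p$ fail only at $1$. Every trajectory satisfies $\mathsf{FG}p$, but $\mathsf F_{[0,N]}\mathsf Gp$ cannot be enforced for any $N$.

We therefore limit the number of visits to odd priorities, and leave elapsed time unconstrained.

### A. Budgets

**Definition 3 (Budget Augmented System).** A *schedule* is a nondecreasing function $\beta:\mathbb N\to\{1,2,\dots\}$. For each $i\in I$, set $c_i(-1)=\beta(0)+n$ and

$$
c_i(t)=\begin{cases}\beta(t+1)+n, & \Omega(z_t)>i,\\ c_i(t-1)-1, & \Omega(z_t)=i,\\ c_i(t-1), & \Omega(z_t)<i.\end{cases}
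$$

The *budget specification* is the avoid property $\psi_\beta:=\mathsf G\bigwedge_{i\in I}(c_i\ge0)$.

An *$i$-visit* is a time with priority $i$. An *$i$-window* is a maximal time interval in which no priority exceeds $i$. An $i$-window that starts at time $s$ is *overdue* from its $(\beta(s)+1)$-th $i$-visit until its end. Then $\psi_\beta$ says that each $i$-window has at most $n$ $i$-visits while overdue. In particular, $\psi_\beta$ follows from this condition:

$$
\text{in each $i$-window, the $i$-visits made while it is overdue are at distinct states.}\tag{1}
$$

Let $N(T)$ be the number of windows, over all $i\in I$, that become overdue before time $T$. To bound it, put $t_0=0$, $t_{k+1}=t_k+\beta(t_k)$, and

$$K(T):=|\{k\ge1: t_k<T\}|.$$

**Lemma 1.** Every trajectory that satisfies $\psi_\beta$ satisfies $\psi$. On every trajectory, $N(T)\le hK(T)$. If $\beta\equiv b$, then also $N(T)\le T/(b+1)$.

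*Proof.* If $\psi$ fails, the largest recurring priority $i$ is odd. Some $i$-window then has infinitely many $i$-visits, so $\psi_\beta$ fails.

A window that starts at $s$ cannot be overdue before time $s+\beta(s)$, and this quantity increases with $s$. By induction, the $k$-th overdue $i$-window starts no earlier than $t_{k-1}$ and becomes overdue no earlier than $t_k$. This gives the first bound. For the second, each overdue $i$-window contains $b+1$ $i$-visits, and no time is counted for two windows. ∎

The schedule $\beta(t)=t+1$ gives $K(T)=\lfloor\log_2T\rfloor$, and every unbounded schedule gives $K(T)=o(T)$. Slower rates are also available. Given a nondecreasing unbounded $\ell:\mathbb N\to\mathbb N$, choose $\beta$ with $\ell(\beta(t))>t$. Since $t_k\ge\beta(k-1)$, this gives $K\le\ell$.

### B. The Budget Filter

We now apply the intervention scheme of [1] to $\psi_\beta$.

**Definition 4.** The *budget filter* $\Phi_\beta$ executes the proposal $a$ if $\mathbf Q_{[\psi_\beta]}(H,a)\ge0$. Otherwise it executes an action that passes this test.

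Although the counters may grow without bound, the test needs only a finite table. Consider the system of Def. 3 with every refill equal to $n$. Let $\mathcal S\subseteq\mathcal Z\times\{0,\dots,n\}^I$ be the set from which its counters can be kept nonnegative. This is one avoid problem with $n(n+1)^h$ states, and it does not depend on $\beta$.

**Theorem 1.** For every schedule, $\Phi_\beta$ is well defined and sound, and it never overrides a policy that enforces $\psi_\beta$. At a history $H$ ending at time $t$ with no negative counter so far,

$$\mathbf V^*_{[\psi_\beta]}(H)\ge0\iff\big(z_t,(\min\{c_i(t),n\})_{i\in I}\big)\in\mathcal S.\tag{2}$$

*Proof.* Under the Markovian policy of (F1), no state of priority $i$ repeats within an $i$-window, since the adversary could repeat that loop forever. This policy therefore satisfies (1), and $\mathbf V^*_{[\psi_\beta]}\ge0$ initially. Whenever the value is nonnegative, some action passes the test, and every such action keeps the value nonnegative. No counter ever becomes negative, so Lem. 1 gives soundness. The actions of a policy that enforces $\psi_\beta$ pass the test by definition.

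In (2), the direction $\Leftarrow$ holds because the true counters dominate those of the system that defines $\mathcal S$.

For $\Rightarrow$, consider a finite relaxed game. Counters that are currently at least $n$ are replaced by $\infty$, every refill is to $\infty$, and $\infty-1=\infty$. The goal is to satisfy the parity condition while keeping the finite counters nonnegative. A policy that enforces $\psi_\beta$ wins this game. By (F1), so does a policy that depends only on the state and the relaxed counters.

Follow this policy, and suppose that two future $i$-visits in one window are at the same state while $c_i=\infty$. The lower counters equal $\infty$ at both visits, and the higher counters have not changed between them. The adversary can therefore repeat the loop forever, which is a contradiction. So a counter equal to $\infty$ is decremented at most $n$ times before its next refill. The same policy thus succeeds with $n$ in place of $\infty$. ∎

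## IV. Running Any Correct Controller through the Filter

We next show that the budgets exclude very little. Fix a correct controller $M$, and write $\Omega(m)$ for $\Omega(z(m))$.

### A. Ranks and Anchors

The following ranks are the signatures of Emerson and Jutla [10]. We include the short construction.

**Lemma 2.** There are ordinals $\lambda_j(m)$, for $j\in I$ and $m\in M$, with the following property. Let $\Lambda_i(m):=(\lambda_j(m))_{j\ge i}$, ordered lexicographically with the largest $j$ first. If $m'$ is a successor of $m$ and $\Omega(m)\le i$, then

$$\Lambda_i(m')\le\Lambda_i(m),\quad\text{strictly if }\Omega(m)=i.\tag{3}$$

*Proof.* Write $m\succ_j m'$ if some nonempty path from $m$ to $m'$ has largest priority $j$, not counting its last configuration. An infinite $\succ_j$-chain would give a trajectory that violates $\psi$. So $\succ_j$ is well founded, and we may set $\lambda_j(m)=\sup\{\lambda_j(m')+1:m\succ_jm'\}$.

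Let $m'$ be a successor of $m$, and let $\Omega(m)\le j$. Then $m'\succ_jm''$ implies $m\succ_jm''$, so $\lambda_j(m')\le\lambda_j(m)$. If $\Omega(m)=j$, then $m\succ_jm'$ and the inequality is strict. ∎

Let $\mathcal U$ be the set of states that $M$ can reach. For $z\in\mathcal U$, choose an *anchor* $m_z$, a configuration over $z$ whose full tuple of ranks is lexicographically least. Put $\mu_i(z):=\Lambda_i(m_z)$. Truncation preserves the weak lexicographic order, so

$$\mu_i(z(m))\le\Lambda_i(m)\quad\text{for all }m\in M,\ i\in I.\tag{4}$$

### B. Resets

**Definition 5.** The controller *$M$ with resets* runs $M$ with one change. At an $i$-visit $t$ in an overdue $i$-window, it replaces its configuration by the anchor $m_{z_t}$ before acting.

A reset changes the controller's memory and leaves the physical state alone. Between resets, the trajectory is a segment of a trajectory of $M$.

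**Theorem 2.** Let $M$ be any correct controller and $\beta$ any schedule.

1. The filter $\Phi_\beta$ never overrides $M$ with resets, whichever allowed actions it takes.
2. There are at most $nN(T)\le nhK(T)$ resets before time $T$.
3. If $M$ is finite and $\beta$ is unbounded, the total number of resets is bounded uniformly over trajectories. For $\beta(t)=t+1$ it is at most $nh\lceil\log_2|M|\rceil$.

*Proof.* Let $m_t$ be the configuration at time $t$, after any reset. Then $m_{t+1}$ is either a successor of $m_t$ or the anchor over the same state as that successor. If $t$ lies in an $i$-window, (3) and (4) give

$$\Lambda_i(m_{t+1})\le\Lambda_i(m_t),\quad\text{strictly if $t$ is an $i$-visit.}$$

This holds even when the reset is caused by another priority. Hence the configurations at the $i$-visits of one $i$-window are pairwise distinct. While the window is overdue they are anchors, and each state has one anchor. This proves (1). All trajectories therefore satisfy $\psi_\beta$, so every allowed action passes the test. It also shows that each overdue window causes at most $n$ resets.

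If $M$ is finite, the same distinctness gives at most $|M|$ $i$-visits per window. A window that starts at $s$ can then become overdue only if $\beta(s)<|M|$. For unbounded $\beta$, this leaves finitely many starting times. For $\beta(t)=t+1$, the $k$-th overdue $i$-window has $2^{k-1}\le\beta(s)<|M|$, so $k\le\lceil\log_2|M|\rceil$. ∎

Taking $M$ to be another sound filter shows that $\Phi_\beta$ offers every choice that filter offers, up to resets.

Call a formula *prefix-independent* if adding or removing a finite prefix does not affect its satisfaction. Boolean combinations of formulas $\mathsf{GF}\chi$ and $\mathsf{FG}\chi$, for arbitrary LTL formulas $\chi$, are examples.

**Corollary 1.** Let $\beta$ be unbounded, and let $\varphi$ be any prefix-independent LTL task such that $\psi\wedge\varphi$ can be enforced from $z_0$. Then some nominal policy enforces $\varphi$ through $\Phi_\beta$ and is never overridden.

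*Proof.* By (F1) applied to $\psi\wedge\varphi$, a finite controller $M$ enforces both formulas. Run it with resets. After the last reset, the trajectory is a suffix of a trajectory of $M$, so it satisfies $\varphi$. ∎

**Remark 1 (The hypotheses are needed).** Let $\psi=\mathsf Fp$, with one action that waits and one that makes $p$ true. By König's lemma, every sound filter forces $p$ by some fixed time. The task of waiting longer is lost, so neither resets nor prefix independence can be dropped.

Now let the state also record the time at which $p$ became true. A reward paid only for one sufficiently late time is then lost. So Thm. 3 below does not extend to all infinite systems.

## V. Optimal Long-Run Reward

Fix a reward $r:\mathcal Z\times\mathcal A\to[0,1]$. The benchmark is the best average that a correct policy can guarantee without any filter:

$$g^*:=\sup_{\pi\text{ enforces }\psi}\ \inf_{\text{trajectories of }\pi}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}r(z_t,a_t).$$

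Attaining $g^*$ can require infinite memory [7]. Thm. 2 is then not enough, since resets might keep interrupting the policy before it earns its reward. We instead extract $h+1$ Markovian policies, each of which can be interrupted at bounded cost. Related decompositions are used in [7], [14] to solve mean-payoff parity games.

### A. One Markovian Policy per Priority

Fix $g<g^*$ and a policy that enforces both $\psi$ and a limit-superior average of at least $g$. View it as a controller $M$, with $\mathcal U$ and $\mu_i$ as in Sec. IV. Add a level $i=\infty$, for which $\Lambda_\infty$ and $\mu_\infty$ are the empty tuple. Let $\mathcal U_i=\{z\in\mathcal U:\Omega(z)\le i\}$.

Call $a$ *$i$-admissible* at $z\in\mathcal U_i$ if every $z'\in\mathrm{Post}(z,a)$ lies in $\mathcal U$ and satisfies $\mu_i(z')\le\mu_i(z)$, strictly if $\Omega(z)=i$.

**Lemma 3.** For each $i\in I\cup\{\infty\}$ there is a Markovian policy $\tau_i$ on $\mathcal U_i$ that uses only $i$-admissible actions. Any $L$ consecutive steps of $\tau_i$ taken at states of $\mathcal U_i$ earn at least $gL-n$.

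*Proof.* If $m$ lies over $z\in\mathcal U_i$ and $\Lambda_i(m)=\mu_i(z)$, then its action is $i$-admissible by (3) and (4). In particular, the action of the anchor is $i$-admissible.

Form a mean-payoff game on $\mathcal U_i$ with only the $i$-admissible actions. Redirect a transition $z\to z'$ to an absorbing state of reward $1$ if $\Omega(z')>i$ or $\mu_i(z')<\mu_i(z)$.

From any $z\in\mathcal U_i$, follow $M$ starting at $m_z$. We claim that $\Lambda_i(m_t)=\mu_i(z_t)$ until the play is redirected. This holds initially. If it holds at time $t$ and the next transition is not redirected, then

$$\mu_i(z_{t+1})\le\Lambda_i(m_{t+1})\le\Lambda_i(m_t)=\mu_i(z_t)=\mu_i(z_{t+1}),$$

which proves the claim. So $M$ plays only admissible actions. A redirected play has average $1$, and any other play is a suffix of a trajectory of $M$. Thus $g$ can be enforced from every state. By (F2), there is a Markovian $\tau_i$ under which every cycle of this game has mean at least $g$.

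Now consider a cycle of $\tau_i$ within $\mathcal U_i$ in the original system. The value $\mu_i$ never increases along it, so it is constant. The cycle is therefore not redirected, and its mean is at least $g$. Every path decomposes into cycles and fewer than $n$ remaining steps, which gives the bound. ∎

### B. Switching between the Policies

**Theorem 3.** For every schedule $\beta$ and every reward $r$, there is a nominal policy that $\Phi_\beta$ never overrides and that satisfies, on every trajectory and for every $T$,

$$\sum_{t<T}r(z_t,a_t)\ \ge\ g^*T-n\big(1+2N(T)\big).\tag{5}$$

In particular, it attains $g^*$ whenever $\beta$ is unbounded. For $\beta(t)=t+1$, its regret $g^*T-\sum_{t<T}r(z_t,a_t)$ is at most $n(1+2h\log_2T)$.

*Proof.* Define the *mode* at time $t$ as the least $i$ such that $t$ lies in an overdue $i$-window, or $\infty$ if there is none. In mode $i$, play $\tau_i(z_t)$. This is defined, because $\Omega(z_t)\le i$ and admissible actions keep the state in $\mathcal U$.

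We verify (1). While an $i$-window is overdue, the mode at each step is some $j\le i$. That step does not increase $\mu_j$, and hence does not increase its truncation $\mu_i$. An $i$-visit lies in no $j$-window with $j<i$. The mode there is therefore exactly $i$, and $\mu_i$ strictly decreases. So these visits are at distinct states. By Thm. 1, the policy is never overridden.

The mode changes only when a window becomes overdue or an overdue window ends. The first $T$ steps thus split into at most $1+2N(T)$ intervals of constant mode. Applying Lem. 3 to each interval gives (5) with $g$ in place of $g^*$.

Finally, the policy is determined by $\beta$ and the tuple $(\tau_i)$, and there are finitely many tuples. One tuple occurs for a sequence of values $g$ tending to $g^*$. Its policy satisfies (5). ∎

**Remark 2 (Constant budgets).** For $\beta\equiv b$, the filtered system is finite. By Lem. 1, an $\epsilon$-optimal policy for it is within $\epsilon+2n/(b+1)$ of $g^*$, whatever the number of priorities.

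The order $n/b$ is exact for $b\ge n$. Take $\psi=\mathsf{GF}p$ on a directed cycle of $n$ states, with $p$ true at one state. Put a self-loop at another state, and reward only that loop. Under $\psi_b$, each round lasts at most $b+n+1$ steps, of which $n$ earn nothing.

## VI. Black-Box Nominal Policies

A pretrained policy may be correct, yet know nothing about the filter and offer no way to reset it. We now ask when a filter can eventually leave such a policy alone.

### A. Deferral Traps

A policy is *finite-state* if it is computed by a finite automaton reading the states and executed actions. It is *correct over histories* if it enforces $\psi$ from every history that ends in $\mathcal W$. This is the Boolean form of optimality over histories [1, Def. 2].

**Definition 6.** A *deferral trap* is a nonempty set $C\subseteq\mathcal W$ such that:

1. every safe action at a state of $C$ has some successor in $C$;
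2. $C$ is strongly connected by transitions under safe actions;
3. the largest priority in $C$ is odd.

These are rejecting end components [15], with the adversary choosing successors and the safe actions playing the role of chance. The usual end component algorithm detects them in time polynomial in the size of the product system.

**Theorem 4.** Let $\beta$ be unbounded, and let $\Pi$ be the class of finite-state policies that are correct over histories.

**(a)** If there is no deferral trap, then some sound filter overrides each policy in $\Pi$ only finitely often on every trajectory. This filter never overrides a policy that enforces $\psi_\beta$, so Thms. 2 and 3 hold for it as well.

**(b)** If $z_0$ lies in a deferral trap, then for every sound filter there are a policy in $\Pi$ and a trajectory on which, from some time on, every $n$ consecutive steps contain an override.

*Proof of (a).* Keep the counters of Def. 3. When one becomes negative at time $t$, raise an *alarm*: refill all counters to $\beta(t+1)+n$ and mark every state. At a marked state, make a *forced move*: execute that state's next safe action in a fixed cyclic order, and remove its mark. At an unmarked state, execute the proposal if it is safe, and some safe action otherwise.

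A policy that enforces $\psi_\beta$ raises no alarm and proposes only safe actions. It is therefore never overridden.

We check soundness. If there are finitely many alarms, the counters eventually stay nonnegative, and $\psi$ holds as in Lem. 1. Otherwise, let $C$ be the set of states visited infinitely often. Each of them has infinitely many forced moves, so each of its safe actions is executed infinitely often. Thus $C$ meets the first two conditions of Def. 6. Since $C$ is not a trap, its largest priority is even.

Now let $\pi\in\Pi$ have $k$ memory states. Its proposals are safe, so only forced moves can override it. Within an $i$-window, a stretch without forced moves has at most $nk$ $i$-visits. Otherwise a pair of state and memory would repeat at two such visits, and the adversary could make $\pi$ repeat that loop forever.

From one alarm to the next there are at most $n$ forced moves. So in that period each $i$-window has at most $(n+1)nk$ $i$-visits. An alarm at a time $t$ with $\beta(t+1)\ge(n+1)nk$ is therefore the last one, and there are finitely many overrides. ∎

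*Proof of (b).* Let $z^\dagger$ have the largest priority in the trap $C$. For each $z\in C$, let the safe action $\alpha(z)$ and the successor $\nu(z)$ form the first step of a shortest nonempty path to $z^\dagger$ within $C$.

The adversary answers $\alpha(z)$ with $\nu(z)$, and any other safe action with a successor in $C$. After an unsafe action, it leaves $\mathcal W$ and forces a violation by (F1).

Run the filter with the nominal policy $\alpha$. By soundness, the trajectory stays in $C$ and visits $z^\dagger$ fewer than $J$ times, for some $J$. Any $n$ consecutive steps without an override reach $z^\dagger$. So from some time on, every $n$ consecutive steps contain an override.

Define $\pi_J$ to propose $\alpha$ as long as three conditions hold: the history has stayed in $C$, each execution of $\alpha(z)$ has led to $\nu(z)$, and $z^\dagger$ has occurred fewer than $J$ times. Once a condition fails, $\pi_J$ follows the Markovian policy of (F1) forever.

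This policy is finite-state. When run without a filter from any history ending in $\mathcal W$, it stays in $\mathcal W$ and eventually switches. Hence $\pi_J\in\Pi$. Along the trajectory above it makes the same proposals as $\alpha$, so the filter overrides it in the same way. ∎

**Remark 3.** Randomization does not avoid (b). If a randomized filter is sound almost surely, choose $J$ so that fewer than $J$ visits occur with probability at least $1-\epsilon$. The conclusion then holds with that probability.

### B. Which Specifications Admit Which Filters

A formula is a *recurrence* property if a deterministic Büchi automaton recognizes it. It is a *persistence* property if its negation is a recurrence property [16]. The typical examples are $\mathsf{GF}p$ and $\mathsf{FG}p$, respectively.

**Corollary 2.** Let $\psi$ be an LTL formula.

**(a)** If $\psi$ is a recurrence property, every finite system admits a filter as in Thm. 4(a). Otherwise, the conclusion of Thm. 4(b) holds on some finite system without disturbances.

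**(b)** If $\psi$ is a persistence property, every finite system admits a sound finite-state filter through which every reward can be optimized with bounded regret. Otherwise, there are a finite system and a reward for which every trajectory satisfying $\psi$ has unbounded regret, and every sound finite-state filter lowers the optimal average.

*Proof.* For a recurrence property, use priorities $\{1,2\}$. A trap would contain only priority $1$, and the adversary could hold any policy that uses safe actions inside it. This contradicts $C\subseteq\mathcal W$. For a persistence property, use priorities $\{0,1\}$. There is at most one window, so (5) gives regret at most $3n$ with $\beta\equiv1$.

For the converses we use Landweber's theorem [17] in the following form. If a deterministic parity automaton does not recognize a recurrence property, then some word $u$ leads to a state with two nonempty loops $v$ and $w$. The largest priority on $v$ is even, and the largest on $w$ is odd and greater.

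Build a system whose states are the positions of $u$, $v$ and $w$, labeled by their letters. It reads $u$ and then enters $v$. At the end of either loop, the action selects the next loop. All states lie in $\mathcal W$, and the positions of $v$ and $w$ form a trap. The stem $u$ offers no choice, so Thm. 4(b) applies.

If $\psi$ is not a persistence property, apply the same construction to $\neg\psi$. Now $\psi$ holds exactly when $w$ is taken infinitely often. Give reward $1$ on $v$ and $0$ elsewhere. Taking $w$ more and more rarely shows that $g^*=1$, while each use of $w$ adds at least $1$ to the regret.

A sound finite-state filter permits only boundedly many consecutive copies of $v$. Otherwise its state would repeat at the end of $v$, and repeating the same proposals would produce $v$ forever. Its average reward is therefore bounded away from $1$. ∎

Part (b) shows that the growing budgets and the unbounded regret in Thm. 3 are both necessary in general. The recurrence class in part (a) also characterizes enforceability in a different model, where a monitor may buffer events and release them later [11].

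## VII. Random Disturbances

Now let $z_{t+1}\sim P(\cdot\mid z_t,a_t)$, and let $\mathrm{Post}$ denote the support. In this section a policy is *correct* if it satisfies $\psi$ almost surely, and $\mathcal W$ is the set of states from which a correct policy exists. Let $z_0\in\mathcal W$, and let $g^*$ be the supremum, over correct policies, of the expected limit-superior average reward.

An *end component* is a nonempty, strongly connected set of state-action pairs whose successors all remain among its states. It is *accepting* or *rejecting* according to whether its largest priority is even or odd. We use the following standard facts [15], [20], [21], [22].

- Under any policy, the pairs used infinitely often almost surely form an end component.
- Parity and reachability objectives have deterministic Markovian policies that are optimal from every state.
- Each end component $D$ has a gain $g_D\in[0,1]$ and a bias $w_D$ such that, at each of its states,

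$$g_D+w_D(z)=\max_{a:(z,a)\in D}\Big[r(z,a)+\sum_{z'}P(z'\mid z,a)\,w_D(z')\Big].\tag{6}$$

Visits can no longer be bounded, because an attempt at progress may fail arbitrarily often. We count complete tours instead, as in McNaughton's scores for Muller games [18], [19].

**Definition 7.** A *stay* in an end component $C$ is a maximal time interval in which $(z_t,a_t)\in C$. Divide it greedily into *tours*, which are shortest consecutive intervals that use every pair of $C$. The *tour bound* requires that a stay in a rejecting component, starting at time $s$, complete at most $\beta(s)+1$ tours. The stay is *exhausted* once it has completed that many.

The *tour filter* passes $a$ if there is a deterministic Markovian *fallback* with two properties. It is correct from every successor, and playing $a$ and then the fallback respects the tour bound on every possible trajectory. If $a$ does not pass, the filter executes an action that does.

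A correct deterministic Markovian policy never makes a whole tour of a rejecting component by itself, because that component would be a reachable closed class of its Markov chain. So a fallback can only finish tours that are already in progress. The test is therefore a finite search over fallbacks and exhausted stays. It uses neither the reward nor the numerical transition probabilities.

**Theorem 5.** In a finite MDP, the tour filter ensures $\psi$ almost surely under every nominal policy. For every reward $r$, there is a nominal policy that it never overrides and that satisfies

$$\mathbb E\sum_{t<T}r(z_t,a_t)\ \ge\ g^*T-\kappa\big(1+K(T)\big)\quad\text{for all }T,$$

where $\kappa$ depends only on the product MDP and on $r$.

*Proof.* **Soundness.** Initially, the action of a correct Markovian policy passes. Afterwards, the action of the previous fallback passes. The filter is thus well defined and maintains the tour bound. If the pairs used infinitely often formed a rejecting component, some stay would contain infinitely many tours. So $\psi$ holds almost surely.

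**An upper bound on $g^*$.** We use the usual reduction to end components, as in [8]. If $z$ lies in an accepting component, let $G(z)$ be the largest gain of such a component. Consider a stopping problem on $\mathcal W$ with the actions that remain in $\mathcal W$. Stopping is allowed where $G$ is defined and pays $1+G(z)$. Never stopping pays $0$.

After rescaling, this is a reachability problem. It has an optimal deterministic Markovian policy $\eta$, and we write its value as $1+v(z)$. From every state one can stop almost surely, so $v\ge0$. Hence $\eta$ has no closed class without a stopping state, and its stopping time $S$ has finite mean.

Under any correct policy, $v(z_t)$ is a bounded supermartingale. Consider the event that the recurring pairs form a given accepting component $D$. On this event, the limit of $v(z_t)$ is at least $g_D$. The limit-superior average reward is almost surely at most $g_D$, by (6) and the strong law for bounded martingale differences. Therefore

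$$g^*\le v(z_0)=\mathbb E_\eta\,G(z_S).$$

**The nominal policy.** Follow $\eta$ until time $S$. Then choose an accepting component $D$ containing $z_S$ with $g_D=G(z_S)$. Let $\tau_D$ attain the maximum in (6). Let $z_D$ have the largest priority in $D$, and let $\theta_D$ be a deterministic Markovian policy within $D$ that visits $z_D$ infinitely often almost surely. From time $S$ on, play $\theta_D$ if the previous step belongs to an exhausted stay, and play $\tau_D$ otherwise.

**No overrides.** No tour is completed before $S$, because a component toured by $\eta$ would be a closed class without a stopping state. So before $S$, any Markovian policy that is correct on $\mathcal W$ is a valid fallback.

From $S$ on, $\theta_D$ is a valid fallback. It completes at most one more tour of any stay that is not exhausted. In an exhausted stay, every step since exhaustion is a step of $\theta_D$. A further tour would be made by $\theta_D$ alone, which is impossible.

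**Reward.** An exhausted stay in $C$ has at least two tours, and its second tour lies after time $S$. Hence $C\subseteq D$. Since $C$ is rejecting, it does not contain $z_D$. The stay therefore ends by the time $\theta_D$ reaches $z_D$, which takes bounded conditional expected time.

As in Lem. 1, each of the finitely many components has at most $K(T)$ stays that become exhausted before $T$. So the number $R_T$ of steps before $T$ that use $\theta_D$ satisfies $\mathbb E R_T=O(K(T))$.

On a step that uses $\tau_D$, the conditional mean of $r(z_t,a_t)+w_D(z_{t+1})-w_D(z_t)$ is $g_D$. On a step that uses $\theta_D$, it falls short by at most a constant. Summing from $S$ to $T-1$ gives

$$\mathbb E\sum_{t<T}r(z_t,a_t)\ \ge\ T\,\mathbb E\,G(z_S)-O(1+\mathbb ES+\mathbb ER_T),$$

and the claim follows. ∎

## VIII. Demonstration

We illustrate the results on an example that can be checked by hand. A robot moves freely among three locations: *coffee*, *work* and *outside*. The specification is

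$$\psi=\mathsf{GF}\,\mathrm{work}\wedge\mathsf{FG}\,\neg\mathrm{outside}.$$

The three priorities are $1$, $2$ and $3$, respectively, so $n=3$. The robot starts at coffee. We take $\beta(t)=t+1$ and let each override send the robot to work.

Suppose the nominal policy always proposes coffee. Every action is safe, so the test $\mathbf Q_{[\psi]}\ge0$ never intervenes, and $\psi$ fails. A fixed deadline would cost a constant fraction of the coffee. The budget filter sends the robot to work at times $4,14,34,74,154,\dots$. Thus $\psi$ holds, and only $O(\log T)$ coffee steps are lost.

A patrol that goes to work after every 100 consecutive coffee steps is overridden five times and never again. The filter does not need to know the number 100.

Finally, consider the policy that proposes outside until it has been there five times, and then works forever. It is correct over histories. The filter allows four visits outside and then overrides it at every step. The three locations form a deferral trap, so by Thm. 4(b) every sound filter keeps overriding some policy of this kind. Resetting the policy's memory to "five visits done" resolves the conflict, as in Thm. 2.

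## IX. Conclusion

On finite systems, any enforceable LTL specification can be guaranteed by a filter designed without knowledge of the task. Under adversarial disturbances, the filter preserves every compatible prefix-independent LTL task and every constrained optimal average reward. A variant preserves optimal expected average reward in MDPs. For finite-state policies that cannot adapt to the filter, recurrence is exactly the class of specifications for which interventions can always be made to cease.

Three limitations remain. The table in Thm. 1 is exponential in the number of odd priorities, and the tour filter may track exponentially many components. For continuous systems, soundness transfers from a finite over-approximating abstraction, but the optimality statements refer to that abstraction. We also have not treated systems that combine adversarial and random disturbances.
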